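# Worst-Case Probabilities of Rare Events under Gaussian-Kernel Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Jitkrittum, Diehl and Schölkopf proposed to anticipate rare events by maximizing their probability over a ball of radius $\epsilon$ in the kernel mean embedding distance. We determine the size of this maximum for the Gaussian kernel, with dimension and bandwidth fixed. If the nominal distributions satisfy large deviation bounds and a local regularity condition, the worst-case probabilities obey a large deviation principle whose rate function is a plurisubharmonic envelope. For a Gaussian nominal distribution we find the envelope in closed form, and we obtain the worst-case risk of every nonnegative cost up to powers of $\log(1/\epsilon)$. The same exponents hold for a ball around $M$ Gaussian samples down to a sharp critical radius, which is smaller than $1/M$. The lower bounds show that the worst-case probability can exceed the sum of the nominal probability and the radius by a power of $1/\epsilon$. For a density bounded below on a symmetric convex body, even an impossible event at a fixed distance receives probability $\epsilon^{o(1)}$.

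## I. Introduction

Suppose a controller has been simulated many times and no run has crossed a safety threshold. The Monte Carlo estimate of the violation probability is then zero. The remedy proposed in [1] is to report the largest violation probability among all distributions whose kernel mean embedding lies within $\epsilon$ of the nominal one. The experiments there show this number growing with $\epsilon$ and overtaking the Chernoff bound.

How small can the reported number be? An adversary may leave the nominal distribution $P$ alone, or may move mass $\epsilon/2$ to any location. The worst-case probability of a nonempty event $A$ is therefore at least of order
$$P(A)+\epsilon. \tag{1}$$
One might expect (1) to be roughly the truth. We show that it can be too small by a power of $\epsilon$, and we identify the correct exponent.

#### Kernel moment problem

Let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. A finite signed measure $\nu$ has the embedding $\mu_\nu=\int k(x,\cdot)\,d\nu(x)$. The problem posed in [1] is
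$$\mathcal R(l)=\sup_{Q\in\mathcal C}\int l\,dQ,\qquad \mathcal C=\{Q\in\mathcal P:\ \|\mu_Q-\mu_P\|\le\epsilon\}, \tag{2}$$
where $\mathcal P$ is the set of probability measures. Both empirical and Gaussian centers $P$ are proposed there. We write $V(A)=\mathcal R(\mathbf 1_A)$.

The distance in (2) is the maximum mean discrepancy (MMD). Its use in robust optimization appears in [3]. The dual of (2) was derived in [2] and applied to chance constraints in [4]. The work of [5] gives additive risk bounds for costs in $\mathcal H$, and treats other costs by approximation at logarithmic rates. The authors of [6] use the fact that MMD balls contain contamination neighborhoods, which is the reason for (1), and prove minimax bounds for costs in $\mathcal H$. It is also known that the Gaussian MMD has no Hölder inverse bound for Wasserstein and related distances [7], [8]. To our knowledge, the order of magnitude of (2) for a rare event has not been determined, even when $P=N(0,1)$.

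Our methods have several sources. The largest mass that a moment problem allows at one point is a classical object, the Christoffel function [9]; a regularized kernel version is studied in [10]. The link between such extremal problems and plurisubharmonic envelopes, through Bernstein–Markov inequalities and Hörmander's estimate, comes from weighted potential theory [11], [12]. Fractional powers of the noise level also arise in the extrapolation of entire functions from weighted samples [13]. Hermite expansions of the Gaussian kernel are standard, and [14] uses them for Gaussian integration.

The *main contributions* of this paper are the matching upper and lower bounds in Table I. The lower bounds come from members of $\mathcal C$. Hence no solver or dual certificate can validly report less for this ambiguity set.

**Table I.** Results for the Gaussian kernel, with $L=\log(1/\epsilon)$.

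| Center of the ball | Result |
|---|---|
| Regular large deviation family | $V(\sqrt L A)=\epsilon^{\inf_AU+o(1)}$ for an envelope $U$ (Theorem 1) |
| Gaussian | Formula for $\mathcal R(l)$, for all $l\ge0$, up to powers of $L$ (Theorem 2) |
| $M$ Gaussian samples, $\epsilon=M^{-\gamma}$ | The Gaussian exponents persist exactly when $\gamma\le\gamma_*$ (Theorem 3) |
| Density bounded below on a symmetric convex body $K$ | $\log V((rK)^c)\sim-2\operatorname{arcosh}(r)L/\log L$ for $r>1$ (Theorem 4) |

#### Organization

Sec. II collects the background. Sec. III states the results, and Sec. IV works them out for the synthetic problem of [1]. Sec. V concludes. The proofs are in Sec. VI.

#### Notation

Throughout, $0<\epsilon\le1/e$ and $L=\log(1/\epsilon)$. The norm of $\mathcal H$ is $\|\cdot\|$, and $B(x,r)$ is a Euclidean ball. For $z\in\mathbb C^d$ we write $z\cdot z=\sum z_j^2$. The letter $C$ denotes positive constants that may change from line to line. They may depend on fixed data such as $d$ and $\sigma$, but never on $\epsilon$ or $l$.

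## II. Preliminaries on the Gaussian kernel and potential theory

The space $\mathcal H$ has the orthonormal basis
$$e_n(x)=\frac{x^n}{\sigma^{|n|}\sqrt{n!}}\,e^{-|x|^2/2\sigma^2},\qquad n\in\mathbb N_0^d .$$
It consists of the entire functions that are real on $\mathbb R^d$ and for which
$$\|f\|^2=(\pi\sigma^2)^{-d}\int_{\mathbb C^d}|f(z)|^2e^{-2|\operatorname{Im}z|^2/\sigma^2}\,dz \tag{3}$$
is finite [15]. The Cauchy–Schwarz inequality in this basis gives $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2/\sigma^2}$.

A function on $\mathbb C^d$ is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on every complex line. An example is $\log|f|$ for entire $f$. We use the usual closure properties of psh functions, the two-constants theorem and Perron's method [17], [18], together with four facts.

**(F1)** Given a finite positive measure on a set $B$ and $N$ integrable functions, some positive measure with at most $N$ atoms in $B$ has the same $N$ integrals [16].

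**(F2)** If $\phi$ is psh on $\mathbb C^d$ and $a$ is a $\bar\partial$-closed $(0,1)$-form with $\int|a|^2e^{-\phi}<\infty$, then $\bar\partial b=a$ has a solution with $\int|b|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|a|^2e^{-\phi}$ [17, Thm. 4.4.2].

**(F3)** If $u$ is subharmonic near $0\in\mathbb C$, then $u(0)=\limsup_{t\downarrow0}u(t)$ along real $t$ [18, Thm. 3.8.3].

**(F4)** Let $q$ be a polynomial of degree at most $n$ with $|q|\le1$ on $[-1,1]$. Then $|q'|\le n^2$ on $[-1,1]$ (Markov). Also $|q(w)|\le|w+\sqrt{w^2-1}|^n$ on $\mathbb C$, with the branch of modulus at least one (Bernstein). In particular, $|q|\le e^n$ on the unit disc, and $|q(r)|\le e^{n\operatorname{arcosh}r}$ for $r\ge1$.

## III. Rare events in the kernel moment problem

The basic quantity is the largest mass that the adversary can put at one location,
$$\Lambda(x)=\sup_{Q\in\mathcal C}Q(\{x\}).$$
Mixing $P$ with $\delta_x$ shows that $\Lambda\ge\epsilon/2$. The first lemma reduces (2) to this function.

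**Lemma 1.** *Suppose $R\ge\sqrt L$ and $P(|x|>R)\le\epsilon$. For every Borel function $l\ge0$,*
$$\sup_x l(x)\Lambda(x)\le\mathcal R(l)\le CR^{2d}\sup_x l(x)\Lambda(x),$$
*where $C$ depends only on $d$ and $\sigma$.*

Every nonnegative $f\in\mathcal H$ gives the upper bound
$$\Lambda(x)f(x)\le\int f\,dP+\epsilon\|f\|. \tag{4}$$
The converse is a case of the duality in [2]. We include a proof because our domain is not compact.

**Lemma 2.** *For every $P$ and $x$ there is an entire function $f$, nonnegative on $\mathbb R^d$, with*
$$f(x)\ge1/\Lambda(x),\qquad \int f\,dP\le1,\qquad |f(z)|\le3e^{L+|\operatorname{Im}z|^2/\sigma^2}.$$

Now let $L\to\infty$ along a sequence, and allow the center $P_L$ to depend on $L$. We study events on the scale $\sqrt L$.

**Assumption A.** Let $K$ be the closure of a nonempty open set $\Omega\subseteq\mathbb R^d$, and suppose every point of $K$ is an endpoint of an open segment contained in $\Omega$. Let $W:K\to[0,\infty)$ be continuous with compact sublevel sets, and put $W=\infty$ off $K$. We assume:

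- **(A1)** $\limsup L^{-1}\log P_L(\sqrt L F)\le-\inf_FW$ for every closed set $F$.
- **(A2)** $P_L\big(B(\sqrt L\xi,L^{-2})\big)\ge e^{-L(W(\xi)+o(1))}$, locally uniformly in $\xi\in\Omega$.

Let $\mathcal U$ be the set of psh functions $u$ on $\mathbb C^d$ satisfying
$$u\le W\ \text{ on }K,\qquad u(\zeta)\le1+|\operatorname{Im}\zeta|^2/\sigma^2\ \text{ on }\mathbb C^d. \tag{5}$$
Define the envelope $U=\sup_{u\in\mathcal U}u$.

**Theorem 1.** *Under Assumption A, $U$ is continuous on $\mathbb R^d$, and $-L^{-1}\log\Lambda(\sqrt L\xi)\to U(\xi)$ uniformly on $\mathbb R^d$. Moreover,*
$$V(\sqrt L A)=\epsilon^{\,\inf_AU+o(1)} \tag{6}$$
*uniformly over nonempty Borel sets $A$.*

*Remark.* After dividing the state by $\sqrt L$, this is the small-noise setting, with a bandwidth of the same order as the noise. For example, let the rescaled state be $\Phi(Z/\sqrt L)$, where $Z$ is standard Gaussian and $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^d$, such as a complete smooth flow. Then Assumption A holds with $\Omega=\mathbb R^d$ and $W=|\Phi^{-1}|^2/2$.

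The guess (1) corresponds to the rate function $\min(W,1)$. By (5), $U\le\min(W,1)$ on $\mathbb R^d$. The inequality is strict wherever the two terms cross transversally.

**Corollary 1.** *Under Assumption A, suppose $\xi_0\in\Omega$, $W(\xi_0)=1$, and $W$ is differentiable at $\xi_0$ with nonzero gradient. Then $U(\xi_0)<1$. Hence there is $\eta>0$ such that $A_L=\sqrt L\{W\ge1\}$ satisfies, for all large $L$,*
$$V(A_L)\ge\epsilon^{-\eta}\big(P_L(A_L)+\epsilon\big).$$

#### Closed form for a Gaussian center

Let $P$ be a nondegenerate Gaussian distribution. After a translation and a rotation, $P=N(0,\operatorname{diag}(s_1^2,\dots,s_d^2))$. Define $\tau_j>0$ by $\sinh\tau_j=\sigma/(\sqrt2s_j)$, and put
$$I(\xi)=\min_{0\le\beta\le1}\left[\beta+\sum_{j=1}^d\frac{\xi_j^2}{2s_j^2}\left(1-\frac{\tanh\beta\tau_j}{\tanh\tau_j}\right)\right],\qquad \Gamma(x)=\epsilon^{\,I(x/\sqrt L)}. \tag{7}$$
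The endpoints $\beta=0$ and $\beta=1$ give the exponents of the two terms in (1).

**Theorem 2.** *For this $P$ there is $C=C(d,\sigma,s_1,\dots,s_d)$ such that, for all $\epsilon\le1/e$ and all Borel functions $l\ge0$,*
$$\frac1{CL^{d}}\,\sup_x l(x)\Gamma(x)\ \le\ \mathcal R(l)\ \le\ CL^{3d}\,\sup_x l(x)\Gamma(x).$$
*In particular, for $K=\mathbb R^d$ and $W(\xi)=\sum_j\xi_j^2/2s_j^2$, we have $U=I$ on $\mathbb R^d$.*

The cost needs no regularity and may depend on $\epsilon$.

#### Application: the zero-count problem

We now center the ball at data. Put
$$\gamma_*=\min_j\tau_j\coth\tau_j>1.$$

**Theorem 3.** *Center (2) at the empirical distribution of $M$ independent samples from the Gaussian above. Let $\epsilon=M^{-\gamma}$ with $\gamma>0$ fixed. Let $U_\gamma$ be the envelope for $W(\xi)=\sum_j\xi_j^2/2s_j^2$ restricted to $K=\{W\le1/\gamma\}$. As $M\to\infty$, (6) holds with $U_\gamma$ in place of $U$, with an error that tends to zero in probability, uniformly in $A$. Furthermore, $U_\gamma\ge I$ on $\mathbb R^d$, and*
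$$U_\gamma=I\ \text{ on }\mathbb R^d\quad\Longleftrightarrow\quad\gamma\le\gamma_*.$$

*Remark.* The sampling error in MMD has order $M^{-1/2}$, so the triangle inequality gives $U_\gamma=I$ for $\gamma<1/2$. Theorem 3 shows that the Gaussian exponents survive to radii below $1/M$, where the ball is far too small to contain the true distribution.

#### Centers with bounded support

For bounded disturbances, (1) fails by almost a full power of $\epsilon$.

**Theorem 4.** *Let $K$ be a compact convex set, symmetric about the origin, with nonempty interior. Let $P$ be supported on $K$, with a density bounded below on $K$ by a positive constant. For fixed $r>1$, as $\epsilon\to0$,*
$$V\big((rK)^c\big)=\exp\left(-\big(2\operatorname{arcosh}r+o(1)\big)\frac{L}{\log L}\right).$$

The leading term does not depend on the bandwidth.

*Remark.* The experiments in [1] also use sums of Gaussian kernels. Comparing Fourier transforms shows that the MMD of a finite positive combination is within constant factors of the MMD of its narrowest component. Changing $\epsilon$ by a constant factor changes $\mathcal R(l)$, for $l\ge0$, by at most that factor, as one sees by mixing with $P$. So Theorems 1–4 hold for such sums, with $\sigma$ the smallest bandwidth and with constants depending on the combination.

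## IV. Example: the synthetic worst-case probability problem

Take $P=N(0,1)$, the event $\{x>c\}$, and $\sinh\tau=\sigma/\sqrt2$. Write the radius as a power of the Chernoff bound, $\epsilon=(e^{-c^2/2})^\alpha$. For fixed $\alpha>0$ and $c\to\infty$, Theorem 2 gives
$$V(x>c)=c^{O(1)}\big(e^{-c^2/2}\big)^{\rho(\alpha)},\qquad \rho(\alpha)=\min_{0\le\beta\le1}\left[\alpha\beta+1-\frac{\tanh\beta\tau}{\tanh\tau}\right].$$
The bracket is strictly convex in $\beta$. Its derivatives at the endpoints separate three regimes.

| Range of $\alpha$ | Exponent | Worst-case probability |
|---|---|---|
| $\alpha\le2\tau/\sinh2\tau$ | $\rho=\alpha$ | about $\epsilon$ |
| $2\tau/\sinh2\tau<\alpha<\tau\coth\tau$ | $\rho<\min(1,\alpha)$ | larger than (1) by a power |
| $\alpha\ge\tau\coth\tau$ | $\rho=1$ | about the Chernoff bound |

Thus the Chernoff exponent survives exactly when $\alpha\ge\tau\coth\tau$.

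The size of the effect depends on the bandwidth. The median heuristic in [1] gives $\sigma\approx0.67$ for this distribution, so that $\tau\coth\tau\approx1.07$ and $\rho(1)\approx0.97$. If the bandwidth is fitted to a coordinate with ten times the standard deviation, then $\sigma\approx7$, and these values become $2.35$ and $0.66$.

For a center built from $M$ samples, take $c=\sqrt{2\theta\log M}$ with $\theta>1$. With probability tending to one, no sample exceeds $c$. If $\epsilon=M^{-\gamma}$ and $\gamma\le\tau\coth\tau$, Theorem 3 shows that the worst-case probability is $M^{-\theta\rho(\gamma/\theta)+o(1)}$ in probability.

## V. Conclusion

For the Gaussian kernel and regular large deviation families, the rare-event exponents of the kernel moment problem are given by the obstacle problem (5). They are explicit for Gaussian centers, and for Gaussian data down to the radius $M^{-\gamma_*}$.

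Several questions remain. The powers of $L$ in Theorem 2 are not optimized, and the constants depend on the dimension. For $\gamma>\gamma_*$ we have a variational formula but no closed form. Kernels of finite smoothness need a different analysis.

## VI. Proofs of theoretical results

### A. Proof of Lemma 1

The lower bound is immediate. For the upper bound, assume $S=\sup l\Lambda<\infty$. Then $l\le2S/\epsilon$.

Let $B=\{|x|\le C_1R\}$, let $Z$ be standard Gaussian, and put
$$\chi(x)=\Pr(x+\sigma Z\in B)=(2\pi\sigma^2)^{-d/2}\int_Bk(x,y)\,dy.$$
Then $\|\chi\|^2=(2\pi\sigma^2)^{-d/2}\int_B\chi$. Since $R^2\ge L\ge1$, for $C_1=C_1(d,\sigma)$ large enough we have
$$0\le\chi\le1,\qquad\|\chi\|\le CR^{d/2},\qquad1-\chi\le\epsilon\ \text{ on }\{|x|\le R\}. \tag{8}$$
In particular, $\int(1-\chi)\,dP\le2\epsilon$. By convexity of $B$, $\chi\le1/2$ off $B$. So every $Q\in\mathcal C$ satisfies
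$$Q(B^c)\le2\int(1-\chi)\,dQ\le4\epsilon+2\epsilon\|\chi\|,$$
and hence $\int_{B^c}l\,dQ\le CR^{d/2}S$.

The sum $\sum_{|n|>m}e_n(x)^2$ is the probability that a Poisson variable of mean $|x|^2/\sigma^2$ exceeds $m$. For $m=\lceil C_2R^2\rceil$ with $C_2$ large, it is at most $\epsilon^2/4$ on $B$. By (F1), replace $Q|_B$ by a measure with $N\le CR^{2d}$ atoms in $B$ and the same integrals of $1$, $l$ and all $e_n$ with $|n|\le m$.

The resulting probability measure $Q'$ satisfies $\|\mu_{Q'}-\mu_Q\|\le\epsilon$. Thus $(Q'+P)/2\in\mathcal C$, and $Q'(\{z\})\le2\Lambda(z)$ for every $z$. It follows that $\int_Bl\,dQ=\int_Bl\,dQ'\le2NS$. ∎

### B. Proof of Lemma 2

Write $\Lambda=\Lambda(x)$. In $\mathcal H\times\mathbb R$, the convex set
$$\{(\mu_Q-\mu_P,t):\ Q\in\mathcal P,\ t\le Q(\{x\})\}$$
is disjoint from the open convex set $\{\|h\|<\epsilon\}\times(\Lambda,\infty)$. Separation gives $(g,\kappa)\ne0$ with $\kappa\ge0$ and
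$$\kappa Q(\{x\})-\int g\,d(Q-P)\le\kappa\Lambda-\epsilon\|g\|\qquad\text{for all }Q\in\mathcal P.$$
The choice $Q=P$ rules out $\kappa=0$, so we may take $\kappa=1$. Choosing Dirac measures shows that
$$f_0:=g-\int g\,dP+\Lambda-\epsilon\|g\|\ \ge\ \mathbf 1_{\{x\}}.$$
Hence $0\le\int f_0\,dP=\Lambda-\epsilon\|g\|$, and so $\|g\|\le\Lambda/\epsilon$. The function $f=f_0/\Lambda$ has the stated properties, by the pointwise bound after (3). ∎

### C. Proof of Theorem 1

Steps 1 and 2 show that
$$-L^{-1}\log\Lambda(\sqrt L\xi_L)\to U(\xi)\qquad\text{whenever }\xi_L\to\xi\text{ in }\mathbb R^d. \tag{9}$$

**Step 1: lower bound on $\Lambda$.** Take $f_L$ from Lemma 2 at the point $\sqrt L\xi_L$, and put
$$F_L(\zeta)=f_L(\sqrt L\zeta),\qquad u_L=L^{-1}\log\max(1,|F_L|),\qquad u=\lim_{L\to\infty}\Big(\sup_{L'\ge L}u_{L'}\Big)^*.$$
The star denotes upper semicontinuous regularization. The function $u$ is a decreasing limit of nonnegative psh functions, so it is psh. It satisfies the second inequality in (5), and
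$$\limsup\big(-L^{-1}\log\Lambda(\sqrt L\xi_L)\big)\le\limsup u_L(\xi_L)\le u(\xi).$$
It remains to prove $u\le W$ on $K$, since this gives $u(\xi)\le U(\xi)$.

Fix $\xi_0\in\Omega$ and $\eta>0$. On the complex unit ball about $\xi_0$ we have $|F_L|\le e^{CL}$. Let $q_L$ be the Taylor polynomial of $F_L$ at $\xi_0$ of total degree $n=\lceil\eta L\rceil$. Let $D$ be the closed polydisc of radius $\delta$ about $\xi_0$, and let $D_{\mathbb R}=D\cap\mathbb R^d$, a cube. For $\delta$ small, depending on $\eta$ but not on $L$, Cauchy's estimate gives
$$|F_L-q_L|\le2e^{CL}(\sqrt d\,\delta)^n\le1\qquad\text{on }D.$$
Decrease $\delta$ so that $D_{\mathbb R}\subset\Omega$ and $W\le W(\xi_0)+\eta$ on $D_{\mathbb R}$.

Put $E=e^{L(W(\xi_0)+2\eta)}$. We have $f_L\ge0$ and $\int f_L\,dP_L\le1$. By (A2), for large $L$, every real ball of radius $L^{-5/2}$ inside $D_{\mathbb R}$ contains a point where $0\le F_L\le E$. Markov's inequality in each variable yields
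$$\max_{D_{\mathbb R}}|q_L|\le E+1+Cn^2\delta^{-1}L^{-5/2}\max_{D_{\mathbb R}}|q_L|.$$
So $\max_{D_{\mathbb R}}|q_L|\le4E$ for large $L$. Bernstein's inequality in each variable then gives $|F_L|\le1+4Ee^{dn}$ on $D$. Therefore $u(\xi_0)\le W(\xi_0)+(d+2)\eta$.

This proves $u\le W$ on $\Omega$. The segment condition, (F3) and the continuity of $W$ extend the inequality to $K$.

**Step 2: upper bound on $\Lambda$.** Fix $u\in\mathcal U$ and $\eta\in(0,1)$. Replacing $u$ by $\max(u,0)$, we may assume $u\ge0$. Let $v$ be $(1-\eta)$ times the convolution of $u$ with a radial mollifier of radius $\delta$. Then $v$ is smooth and psh, and $v\ge(1-\eta)u$. Put $\bar v(\zeta)=\max_{|\zeta'-\zeta|\le\delta}v(\zeta')$. For $\delta$ small enough,
$$\bar v(\zeta)\le1+(1-\eta/2)\frac{|\operatorname{Im}\zeta|^2}{\sigma^2}\ \text{ on }\mathbb C^d,\qquad\bar v\le W+\eta\ \text{ on }\mathbb R^d. \tag{10}$$

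The first bound follows from $\bar v\le(1-\eta)\big(1+(|\operatorname{Im}\zeta|+2\delta)^2/\sigma^2\big)$. It implies the second where $W>1$. On the compact set $\{W\le1\}$, the upper semicontinuous functions $\max_{|\zeta'-\zeta|\le2\delta}u(\zeta')-W(\zeta)$ decrease to $u-W\le0$ as $\delta\downarrow0$. Dini's argument gives the second bound there.

Apply (A1) to the closed sets $\{\bar v\ge t\}$, for finitely many levels $t\in[0,1]$ spaced at most $\eta/2$ apart. By (10), for large $L$,
$$\int e^{L\bar v(x/\sqrt L)}\,dP_L(x)\le e^{2\eta L}. \tag{11}$$

Choose a smooth compactly supported function $\psi$ on $\mathbb C^d$ that equals $1$ near $\xi$ and is supported where $v\ge v(\xi)-\eta$. Apply (F2) with $a=\bar\partial\psi$ and $\phi=Lv+2d\log|\zeta-\xi_L|$. The function $g=\psi-b$ is entire. Since $|\zeta-\xi_L|^{-2d}$ is not locally integrable, $b(\xi_L)=0$. For large $L$ we obtain
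$$g(\xi_L)=1,\qquad\int|g|^2e^{-Lv}(1+|\zeta|^2)^{-d-2}\le Ce^{-L(v(\xi)-\eta)}.$$
The mean value inequality on balls of radius $\delta$ gives
$$|g(\zeta)|^2\le C(1+|\zeta|^2)^{d+2}e^{L(\bar v(\zeta)-v(\xi)+\eta)}. \tag{12}$$

Define the entire function $f$ by
$$f(\sqrt L\zeta)=g(\zeta)\,\overline{g(\bar\zeta)}\,e^{\xi_L\cdot\xi_L-\zeta\cdot\zeta}.$$
It is nonnegative on $\mathbb R^d$, and $f(\sqrt L\xi_L)=1$. By (11) and (12), $\int f\,dP_L\le Ce^{-L(v(\xi)-3\eta)}$. By (10) and (12), once $\eta L\ge4\sigma^2$,
$$|f(\sqrt L\zeta)|\,e^{-L|\operatorname{Im}\zeta|^2/\sigma^2}\le Ce^{L(1-v(\xi)+\eta)}(1+|\zeta|^2)^{d+2}e^{-|\zeta|^2}.$$
So (3) gives $f\in\mathcal H$ and $\epsilon\|f\|\le CL^{d/2}e^{-L(v(\xi)-\eta)}$. Inequality (4) now implies
$$\liminf\big(-L^{-1}\log\Lambda(\sqrt L\xi_L)\big)\ge(1-\eta)u(\xi)-3\eta.$$
Letting $\eta\to0$ and taking the supremum over $u$ completes the proof of (9).

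**Step 3: uniformity.** Statement (9) holds along every subsequence. Such continuous convergence implies that the limit $U$ is continuous and that the convergence is locally uniform.

By (A1) and the compactness of sublevel sets, there is $C_0\ge1$ with $P_L(|x|>C_0\sqrt L)\le\epsilon$ for large $L$. If $|x|\ge(C_0+\sqrt2\sigma)\sqrt L$, then (4) with $f=k(x,\cdot)$ gives $\epsilon/2\le\Lambda(x)\le3\epsilon$. Hence the convergence is uniform on $\mathbb R^d$. Lemma 1 with $R=C_0\sqrt L$ gives (6). ∎

### D. Proof of Corollary 1

There are a real unit vector $e$ and $\kappa>0$ such that $W(\xi_0+te)\le1-\kappa t$ for small $t>0$. Let $u\in\mathcal U$. The subharmonic function $w\mapsto u(\xi_0+we)$ is at most $1+\delta^2/\sigma^2$ on $\{|w|\le\delta\}$, and at most $1-\kappa\delta/2$ on the slit $[\delta/2,\delta]$.

The harmonic measure $\omega>0$ of this slit, seen from the center of the disc, does not depend on $\delta$. By the two-constants theorem,
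$$u(\xi_0)\le1+\delta^2/\sigma^2-\omega\kappa\delta/2.$$
For small $\delta$ the right side is less than $1$, and it is independent of $u$. So $U(\xi_0)<1$. Finally, (A1) gives $P_L(A_L)\le\epsilon^{1-o(1)}$, whereas (6) gives $V(A_L)\ge\epsilon^{U(\xi_0)+o(1)}$. ∎

### E. Proof of Theorem 2

Let $h_n$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$, with $h_0(y)=\pi^{-1/4}e^{-y^2/2}$. We use three standard facts [19]. The first is $|h_n|\le\pi^{-1/4}$. The second is the recurrence
$$h_n=\sqrt{2/n}\;y\,h_{n-1}-\sqrt{(n-1)/n}\;h_{n-2}.$$
The third is Mehler's formula: for $\theta>0$,
$$\sum_ne^{-2\theta n}h_n(y)h_n(y')=\frac{\exp\left(-\frac{(y-y')^2}{2\sinh2\theta}-\frac{y^2+y'^2}2\tanh\theta\right)}{\sqrt{\pi(1-e^{-4\theta})}}. \tag{13}$$

**Step 1: a lower bound for Hermite functions.** For $y\in\mathbb R$, $\theta\ge0$ and $\lambda=y^2/(2\cosh^2\theta)$, we claim that
$$|h_{\lfloor\lambda\rfloor}(y)|\ge\frac{1}{C(1+|y|)}\exp\left(\theta\lambda-\tfrac12y^2\tanh\theta\right). \tag{14}$$
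We may assume $y>0$. The function $\vartheta(a)=\operatorname{arcosh}(y/\sqrt{2a})$ decreases on $(0,y^2/2]$. We have $h_1/h_0=2\cosh\vartheta(1)$ if $y^2\ge2$. For integers $2\le n\le y^2/2$, the recurrence gives inductively
$$\frac{h_n(y)}{h_{n-1}(y)}\ge2\cosh\vartheta(n)-e^{-\vartheta(n-1)}\ge e^{\vartheta(n)}.$$
Since $\int_0^{\min(1,\lambda)}\vartheta\le1+\log(1+y)$, it follows that
$$\log\frac{h_{\lfloor\lambda\rfloor}(y)}{h_0(y)}\ge\sum_{1\le n\le\lambda}\vartheta(n)\ge\int_0^\lambda\vartheta-1-\log(1+y).$$
Integrating the inverse function gives $\int_0^\lambda\vartheta=\theta\lambda+\frac12y^2(1-\tanh\theta)$. This proves (14).

**Step 2: diagonalizing the MMD.** Put $t_j=x_j\sqrt{\coth\tau_j}/s_j$. The density of $P$ is
$$p(x)=p(0)\exp\Big(-\tfrac12\sum_j t_j^2\tanh\tau_j\Big).$$
Let $H_n(x)$ be $\prod_jh_{n_j}(t_j)$, normalized in $L^2(dx)$. By (13) with $\theta=\tau_j$ and the definition of $\tau_j$, there is a constant $A_0>0$ with
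$$k(x,x')\,p(x)p(x')=A_0\sum_ne^{-2\tau\cdot n}H_n(x)H_n(x').$$
Therefore every finite signed measure $\nu$ satisfies
$$\|\mu_\nu\|^2=A_0\sum_ne^{-2\tau\cdot n}\left(\int\frac{H_n}p\,d\nu\right)^2. \tag{15}$$

Fix $x$. Let $\beta_*$ minimize the convex function
$$\Psi(\beta)=\beta L-\tfrac12\sum_jt_j^2\tanh\beta\tau_j$$
on $[0,1]$, and put $J=e^{\Psi(\beta_*)}$. By (7), $\Gamma(x)=p(x)/(p(0)J)$. Since $\Gamma\le1$, we have $p(x)\le CJ$.

We will show that
$$C^{-1}L^{-3d/4}\,\Gamma(x)\le\Lambda(x)\le CL^{3d/2}\,\Gamma(x). \tag{16}$$
Choose $R=C_0\sqrt L$ with $C_0\ge1$ so large that $P(|x|>R)\le\epsilon$, and that $|x|>R$ implies both $\Psi'(1)\le0$ and $\int k(x,\cdot)\,dP\le\epsilon$. For $|x|>R$ we then have $\Gamma(x)=\epsilon$, and $\epsilon/2\le\Lambda(x)\le2\epsilon$ by (4). So assume $|x|\le R$.

**Step 3: an explicit adversary.** We place an atom at $x$ and cancel its low-order coefficients in (15). Put
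$$w=\sum_{\tau\cdot n\le L}H_n(x)H_n,\qquad\nu=p(x)\delta_x-wP,\qquad S^2=\sum_n\min\big(1,e^{2(L-\tau\cdot n)}\big)H_n(x)^2.$$
For $0<\beta\le1$, the inequality $\min(1,a)\le a^\beta$ and (13) give $S^2\le C\beta^{-d/2}e^{2\Psi(\beta)}$. Take $\beta=\max(\beta_*,1/L)$. Since $\Psi'\le L$, we obtain $S\le CL^{d/4}J$.

By orthonormality, $\int(H_n/p)\,d\nu$ equals $0$ if $\tau\cdot n\le L$, and equals $H_n(x)$ otherwise. Hence (15) and the Cauchy–Schwarz inequality give
$$\|\mu_\nu\|\le C\epsilon S,\qquad\sup|w|\le CL^{d/2}S.$$
With the cutoff $\chi$ from (8),
$$|\nu(\mathbb R^d)|\le\|\chi\|\,\|\mu_\nu\|+\epsilon p(x)+2\epsilon\sup|w|\le C\epsilon L^{3d/4}J.$$

Let $Q_0=P+\kappa\nu$, where $\kappa=1/(C_3L^{3d/4}J)$ and $C_3$ is large. Then $Q_0$ is a positive measure with
$$\|\mu_{Q_0}-\mu_P\|\le\epsilon/2,\qquad|Q_0(\mathbb R^d)-1|\le\epsilon/2.$$
Embeddings of probability measures have norm at most one, so the normalization $Q$ of $Q_0$ belongs to $\mathcal C$. It satisfies $Q(\{x\})\ge\kappa p(x)/2$. This is the lower bound in (16).

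**Step 4: a matching certificate.** Put
$$\lambda_j=\frac{t_j^2}{4\cosh^2\beta_*\tau_j},\qquad a_j=\lfloor\lambda_j\rfloor\le CL,\qquad\Delta=2\tau\cdot\lambda-L=-\Psi'(\beta_*).$$
Optimality of $\beta_*$ gives $\beta_*\Delta=\max(\Delta,0)$.

With $a$ now fixed, let $G$ be the function $\prod_jh_{a_j}(t_j/\sqrt2)$, normalized in $L^2(dx)$. Then $G^2$ is a linear combination of the $H_n$ with $n_j\le2a_j$. Its coefficients are bounded by $C$, because $\int G^2=1$ and $|H_n|\le C$. By (15), every $Q\in\mathcal C$ satisfies
$$Q(\{x\})\frac{G(x)^2}{p(x)}\le\int\frac{G^2}p\,dQ\le1+CL^{d/2}\epsilon\,e^{2\tau\cdot a}\le CL^{d/2}e^{\beta_*\Delta}.$$
On the other hand, (14) with $y=t_j/\sqrt2$ and $\theta=\beta_*\tau_j$ gives
$$G(x)^2\ge C^{-1}L^{-d}\exp\Big(2\beta_*\,\tau\cdot\lambda-\tfrac12\sum_jt_j^2\tanh\beta_*\tau_j\Big)=C^{-1}L^{-d}Je^{\beta_*\Delta}.$$
These two estimates prove the upper bound in (16).

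Lemma 1 and (16) give the bounds on $\mathcal R(l)$. The Gaussian distribution satisfies Assumption A with $\Omega=\mathbb R^d$, so comparing (16) with Theorem 1 gives $U=I$ on $\mathbb R^d$. ∎

### F. Proof of Theorem 3

In this proof, $W$ is the quadratic function on all of $\mathbb R^d$ and $\mathcal U$ is its family (5). We write $\mathcal U_\gamma$ for the family with $K=\{W\le1/\gamma\}$. Note that $M=e^{L/\gamma}$.

**Step 1: Assumption A.** Take $\Omega=\{W<1/\gamma\}$. By the subsequence criterion for convergence in probability, it suffices to verify (A1) and (A2) almost surely along any sequence with $L_i\ge i$.

Fix rational $t,\eta>0$. For large $L$, the set $\sqrt L\{W\ge t\}$ has Gaussian probability at most $e^{-L(t-\eta/2)}$. By Markov's inequality and the Borel–Cantelli lemma, its empirical mass is eventually at most $e^{-L(t-\eta)}$. If $t-\eta>1/\gamma$, this is less than $1/M$, so the mass is zero. A nonempty closed set $F$ lies in $\{W\ge t\}$ for every $t\le\min_FW$, and it meets $K$ exactly when $\min_FW\le1/\gamma$. This gives (A1) for the restriction of $W$ to $K$.

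For (A2), fix a rational $t<1/\gamma$ and tile $\mathbb R^d$ by cubes of diameter $L^{-2}/2$. Only $L^{O(1)}$ of them meet $\sqrt L\{W\le t\}$. Each of these has expected sample count at least $e^{L(1/\gamma-t-o(1))}$. By Chebyshev's inequality and the Borel–Cantelli lemma, eventually all of them receive at least half their expected count. The ball $B(\sqrt L\xi,L^{-2})$ contains the cube that holds its center, and this cube has Gaussian probability $e^{-L(W(\xi)+o(1))}$. This proves (A2).

So Theorem 1 applies. Since $\mathcal U\subseteq\mathcal U_\gamma$, we also have $U_\gamma\ge I$ on $\mathbb R^d$.

**Step 2: $\gamma\le\gamma_*$.** The derivative of the bracket in (7) at $\beta=0$ shows that
$$I(\xi)=W(\xi)\quad\Longleftrightarrow\quad\sum_j\frac{\xi_j^2}{2s_j^2}\,\tau_j\coth\tau_j\le1. \tag{17}$$
Thus $I<W$ wherever $W>1/\gamma_*$.

Suppose $\gamma<\gamma_*$. Since $I$ is continuous and $0\le I\le1$, there is $\kappa\in(0,1)$ with $I+\kappa\le W$ off $K$. Let $u\in\mathcal U_\gamma$ and $u_0\in\mathcal U$. The function $(1-\kappa)u_0+\kappa u$ is at most $W$ on $K$, and at most $I+\kappa\le W$ on $\mathbb R^d\setminus K$. So it belongs to $\mathcal U$, and it is at most $I$ on $\mathbb R^d$. Taking the supremum over $u_0$ gives $(1-\kappa)I+\kappa u\le I$, that is, $u\le I$.

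Suppose $\gamma=\gamma_*$ and $u\in\mathcal U_\gamma$. For $0<s<1$, the function $u(s\,\cdot)$ belongs to $\mathcal U_{s^2\gamma}$. Hence $u(\xi)\le I(\xi/s)$, and we let $s\uparrow1$.

**Step 3: $\gamma>\gamma_*$.** Suppose that $U_\gamma=I$ on $\mathbb R^d$. Let $j$ attain the minimum defining $\gamma_*$. Members of the one-dimensional family with variance $s_j^2$, viewed as functions of $\zeta_j$, belong to $\mathcal U_\gamma$. Evaluating on the $j$th axis shows that $U_\gamma=I$ also holds for this one-dimensional problem. So we may assume $d=1$.

Let $a>0$ satisfy $W(a)=1/\gamma_*$. Then $a\notin K$ and $I(a)=1/\gamma_*<1$. Every $u\in\mathcal U_\gamma$ is at most $I$ on the real line and at most $1+|\operatorname{Im}\zeta|^2/\sigma^2$ everywhere. Apply the two-constants theorem in the upper and lower halves of a small disc about $a$. It gives a smaller closed disc $D$ about $a$, disjoint from $K$, on which every $u\in\mathcal U_\gamma$ is at most $1$.

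Poisson modification in $D$ therefore preserves $\mathcal U_\gamma$. This family is also closed under maxima. By Perron's method, $U_\gamma$ is harmonic in the interior of $D$, so $I$ is real analytic near $a$. But (17) shows that $I=W$ just to the left of $a$ and $I<W$ to the right. This is a contradiction. ∎

### G. Proof of Theorem 4

Let $\|\cdot\|_K$ be the norm with unit ball $K$, and fix $0<\eta<1/8$.

**Lower bound.** Fix $x$ with $\|x\|_K=r'>r$, and take $f$ from Lemma 2. Let $q$ be its Taylor polynomial at the origin of total degree $n=\lceil(2+\eta)L/\log L\rceil$. Cauchy's estimate on the complex ball of radius $\sqrt n$ gives, for large $L$,
$$|f-q|\le Ce^{L+n/\sigma^2}(C/\sqrt n)^n\le1\qquad\text{on }r'K,$$
because $\frac n2\log n=(1+\eta/2+o(1))L$. Thus $\int|q|\,dP\le2$.

Let $x_0$ maximize $|q|$ on $K$. Markov's inequality along segments from $x_0$ shows that $|q|\ge|q(x_0)|/2$ on $x_0+(K-x_0)/(4n^2)$. This set has $P$-measure at least $n^{-2d}/C$, so $\max_K|q|\le Cn^{2d}$. Applying (F4) on the line through $0$ and $x$ gives
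$$1/\Lambda(x)\le f(x)\le1+Cn^{2d}e^{n\operatorname{arcosh}r'}.$$
Since $V((rK)^c)\ge\Lambda(x)$, the lower bound follows on letting $r'\downarrow r$ and $\eta\downarrow0$.

**Upper bound.** For $x\notin rK$, choose a linear functional $\ell$ with $|\ell|\le1$ on $K$ and $\ell(x)=\|x\|_K$. Let $T_m$ be the Chebyshev polynomial of degree $m=\lfloor(1-\eta)L/\log L\rfloor$, and put
$$f(y)=T_m(\ell(y))^2e^{-|y|^2/2\sigma^2}.$$
Then $\int f\,dP\le1$. Expanding in the basis $(e_n)$ gives $\|f\|\le C^m\sqrt{(2m)!}\le e^L$ for large $L$, uniformly in $x$. By (4),
$$\Lambda(x)\le8\exp\left(-2m\operatorname{arcosh}\|x\|_K+|x|^2/2\sigma^2\right).$$
We distinguish three ranges, for large $L$.

- If $|x|\le L^{1/3}$, this is at most $\exp(-2m\operatorname{arcosh}r+O(L^{2/3}))$.
- If $L^{1/3}\le|x|\le\sigma\sqrt L$, it is at most $\exp\big(-(\tfrac23(1-\eta)-\tfrac12-o(1))L\big)\le e^{-L/20}$.
- If $|x|\ge\sigma\sqrt L$, we use $f=k(x,\cdot)$ in (4) instead, and obtain $\Lambda(x)\le e^{-L/3}$.

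Lemma 1 with $R=\sqrt L$ now gives
$$V((rK)^c)\le\exp\left(-\big(2(1-\eta)\operatorname{arcosh}r-o(1)\big)\frac L{\log L}\right).$$
Letting $\eta\downarrow0$ completes the proof. ∎
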